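# A Perceptron Algorithm for Linear Feasibility with Logarithmically Many Rescalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic rescaled perceptron algorithm for a feasible system $Ax>0$ with $n$ variables, $m\ge n$ constraints and roundness $\rho$. It makes at most $\log_2(1/\rho)$ rescalings and $O(m^3\log(2/\rho))$ arithmetic operations. A variant chooses each rescaling from the leading $O(\log m)$ bits of the normalized rows. Combined with a known low-precision solver, it finds a solution in $\tilde O(m^{2.38}\log(2/\rho))$ bit operations, plus time nearly linear in the input length. Any rule that sees the rows with limited precision needs rescalings of rank $\Omega(n)$ to guarantee that the roundness doubles.

## 1 Introduction

Linear programming reduces to the problem of finding a point $x\in\mathbb R^n$ with
$$Ax>0,$$
where $A$ is an $m\times n$ matrix. Write $\bar a$ for the unit vector in the direction of $a$. The *roundness* of the system is
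$$\rho=\rho(A)=\max_{|z|=1}\ \min_i\ \bar a_i\cdot z ,$$
where the $a_i$ are the rows of $A$. It is positive exactly when the system is feasible. The perceptron algorithm then finds a solution within $1/\rho^2$ steps [15], a number that can be exponential in the input length.

Dunagan and Vempala [7] made the perceptron polynomial by interleaving it with linear changes of variables. They use the modified perceptron of [2] to find a nearly feasible vector, and they stretch the rows along it. While $\rho$ is small, this raises it by a factor $1+\Omega(1/n)$ in expectation. Their algorithm makes $O(n\log(1/\rho))$ rescalings and runs in time $O(mn^4\log n\log(1/\rho))$.

Other rescaling algorithms measure progress by a volume or a determinant [1, 6, 11, 16]. The best published running times in this family are $O(m^2n^2\log(1/\rho))$ and $O(mn^3\sqrt{\log m}\,\log(1/\rho))$; see [6, 11]. Chubanov's related method takes $O(m^4L)$ operations on inputs of length $L$ [3]. Several of these algorithms rescale in many directions at once [6, 11, 17], and Hoberg and Rothvoss point out that this can gain much more in favorable cases. All of their worst-case bounds on the number of rescalings nevertheless keep a factor of the dimension.

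In this paper we return to the roundness and ask how much of it one rescaling can gain. Is $1+\Theta(1/n)$ all that a short run of the perceptron can buy?

We show that $O(m^2)$ perceptron steps suffice to double the roundness whenever it is at most $1/(128m)$. Throughout we assume $m\ge n\ge2$; rows can be repeated to make $m\ge n$. For feasible systems we obtain the following.

* **Few rescalings** (Theorem 3.3). The algorithm of Section 2 makes at most $\log_2(1/\rho)$ rescalings and $O(m^3\log(2/\rho))$ arithmetic operations. It is deterministic, and it neither inverts a matrix nor uses a barrier. For $m=O(n)$ this improves the running times above by a factor of $n$ and matches the classical interior point bound [19]. For $m$ much larger than $n^{3/2}$, the earlier running times remain better.

* **Bit complexity nearly linear in the precision** (Theorem 4.3 and Corollary 4.4). The system reduces to $O(\log(2/\rho))$ systems with $O(m)$ rows, $O(\log m)$-bit entries and roundness $m^{-O(1)}$. Solving these by the method of [9] gives $\tilde O(mn\ell+m^{2.38}\log(2/\rho))$ bit operations for an integer matrix with $\ell$-bit entries.

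* **Lower bounds** (Section 5). Suppose the normalized rows are seen only to accuracy $\sigma>0$. Then no rescaling of rank $k\le n/8$ can guarantee a gain above $1+O(k/n)$. For $\sigma\le(40m)^{-12}$, the optimal number of rounds is $\Theta(1+\log(1/\rho)/\log(1/\sigma))$.

Interior point and cutting plane methods can use fewer arithmetic operations than our algorithm [4, 12, 20]. The second result, however, improves on them in bit complexity. The published polynomial bounds that we know of pay for the precision twice, once in the number of iterations and once in the word length. The best of them, due to Ghadiri, Peng and Vempala [9], has the same power of $m$ as ours, multiplied by two such logarithmic factors.

There are also earlier reductions to approximate solvers. That of [5] asks for an accuracy that depends on a condition number. That of [10] assumes an oracle that returns small residuals however ill-conditioned the constraint matrix is. Our subproblems are well conditioned for every feasible input.

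## 2 The Algorithm

As in [7], an iteration has a perceptron phase, an improvement phase and a rescaling phase. The first is unchanged.

In our improvement phase, every row starts by demanding a positive margin. Once a row has been used $N$ times, it settles for being nearly satisfied. The rescaling phase then shortens all the rows that missed the margin.

> **Algorithm.**
>
> **Input:** An $m\times n$ matrix $A$ with $\rho(A)>0$.
> **Output:** A point $x$ with $Ax>0$.
>
> 1. Let $B=I$, $h=6$ and $N=832m$.
>
> 2. **(Perceptron)** Scale each row of $A$ to unit length, and let $x=0$. Repeat at most $(128m)^2$ times: if some row has $a_i\cdot x\le0$, set $x\leftarrow x+a_i$.
>
> 3. If $Ax>0$, output $Bx$ and stop.
>
> 4. **(Improvement)** Let $x=0$ and $k_1=\dots=k_m=0$. While some row satisfies
> $$a_i\cdot x<-1\qquad\text{or}\qquad(a_i\cdot x<h\ \text{ and }\ k_i<N),$$
> set $x\leftarrow x+a_i$ and $k_i\leftarrow k_i+1$. Then let $S=\{i:a_i\cdot x<h\}$.
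>
> 5. **(Rescaling)** For each $i\in S$ in turn, let $v$ be the current $i$th row of $A$. If $|v|>1/8$, set
> $$D=I-\Big(1-\frac1{8|v|}\Big)\bar v\bar v^T,\qquad A\leftarrow AD,\qquad B\leftarrow BD .$$
>
> 6. Return to step 2.

A *rescaling* means one execution of step 5. Rows are not renormalized during that step. The current matrix always equals the input matrix times $B$, up to positive row multiples, so the output is correct.

The ingredients have precedents. The steps with $a_i\cdot x<-1$ are a unit-step form of the modified perceptron of [2]. Capping the number of uses of a row is a known device for tolerating noise [13]. Contracting along a constraint, justified by a short nonnegative combination of rows, is the basic step of [1, 16], and [3] uses a similar certificate. What is new is that a single vector $x$ serves both as such a certificate and as the nearly feasible direction of [7], and that every row is covered by one of the two roles.

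## 3 Analysis

Fix an iteration, and let $K=\{y:Ay\ge0\}$ be the current cone. A unit vector $z$ that attains $\rho$ is called a center. We treat rows as column vectors, so the rows of $AC$ are the vectors $C^Ta_i$.

The idea is as follows. Each row of $S$ occurs many times in the short vector $x$, so it is almost orthogonal to all of $K$. We can therefore shorten these rows, which increases their normalized margins, without lengthening the points of $K$ by much. The remaining rows have a large margin at $x$, and they gain when we move the center towards $x$. That move costs the rows of $S$ little, because $x$ is nearly feasible.

The first lemma extends the center shift of [7] to an arbitrary change of variables.

**Lemma 3.1.** *Let $\rho=\rho(A)>0$. Suppose an invertible matrix $C$, a vector $w$ and numbers $\delta,\kappa>0$ satisfy*

*(a) $|C^T\bar a_i|\le\delta+\bar a_i\cdot w$ for every $i$, and*

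*(b) $|C^{-1}y|\le\kappa|y|$ for every $y\in K$.*

*Then*
$$\frac1{\rho(AC)}\le\kappa\Big(\frac\delta\rho+|w|\Big).$$

*Proof.* Let $y=(\delta/\rho)z+w$. For every $i$,
$$(C^T\bar a_i)\cdot(C^{-1}y)=\bar a_i\cdot y\ge\delta+\bar a_i\cdot w\ge|C^T\bar a_i| .$$
Hence $y\in K$, and every normalized row of $AC$ has inner product at least $1$ with $C^{-1}y$. So $1/\rho(AC)\le|C^{-1}y|\le\kappa|y|\le\kappa(\delta/\rho+|w|)$. ∎

Our main lemma uses the guarantees of steps 4 and 5, which are proved below as Lemmas 3.4 and 3.5.

**Lemma 3.2.** *Let $\rho>0$ and $\rho'$ be the roundness before and after a rescaling. If $\rho\le1/(128m)$, then $\rho'\ge2\rho$.*

*Proof.* Let $\bar a_i$ be the rows during step 4, and let $x=\sum_ik_i\bar a_i$ be the vector it produces. By Lemma 3.4,
$$|x|^2\le13mN=(104m)^2 ,$$
and $k_i\ge N$ for $i\in S$. If $y\in K$, all the numbers $\bar a_i\cdot y$ are nonnegative, so
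$$\sum_{i\in S}\bar a_i\cdot y\le\frac{x\cdot y}{N}\le\frac{|y|}8 .$$
Let $C$ be the product of the matrices $D$ in step 5. By Lemma 3.5, for $y\in K$,
$$|C^{-1}y|^2\le|y|^2+64\Big(\sum_{i\in S}\bar a_i\cdot y\Big)^2\le2|y|^2 .$$
This is condition (b) with $\kappa=\sqrt2$.

For condition (a), take $\delta=1/4$ and $w=x/8$. There are two cases.

* If $i\in S$, then $\bar a_i\cdot x\ge-1$, so $\delta+\bar a_i\cdot w\ge1/8\ge|C^T\bar a_i|$.
* If $i\notin S$, then $\bar a_i\cdot x\ge6$, so $\delta+\bar a_i\cdot w\ge1\ge|C^T\bar a_i|$.

Lemma 3.1 now gives
$$\frac1{\rho'}\le\sqrt2\Big(\frac1{4\rho}+13m\Big)\le\frac{\sqrt2}{\rho}\Big(\frac14+\frac{13}{128}\Big)<\frac1{2\rho}.\qquad∎$$

**Theorem 3.3.** *On an input of roundness $\rho>0$, the algorithm finds a solution after at most $\log_2(1/\rho)$ rescalings. It uses $O(m^3\log(2/\rho))$ arithmetic operations, comparisons and square roots.*

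*Proof.* Suppose a $j$th rescaling takes place. Then the first $j$ perceptron phases failed, so by Lemma 3.6 the roundness was below $1/(128m)$ in each of them. Lemma 3.2 gives $2^{j-1}\rho<1/(128m)$, and hence $j\le\log_2(1/\rho)$.

In each iteration, compute the inner products $\bar a_i\cdot\bar a_j$ once, in time $O(m^2n)$. A step of either of the first two phases updates the list $(\bar a_j\cdot x)_j$ by adding one row of this table. The step and the search for the next row therefore cost $O(m)$. There are $O(m^2)$ steps, by Lemma 3.4. Step 5 makes at most $m$ rank-one updates, each in time $O(mn)$. So an iteration costs $O(m^3)$. ∎

**Lemma 3.4.** *Run step 4 on any $m$ unit vectors $\bar a_i$, with any positive integers $h$ and $N$. It stops with $x=\sum_ik_i\bar a_i$ such that*

*(a) $\sum_ik_i\le(2h+2)mN$ and $|x|^2\le(2h+1)mN$;*

*(b) for each $i$, $\bar a_i\cdot x\ge-1$, and either $\bar a_i\cdot x\ge h$ or $k_i\ge N$.*

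*Proof.* A step on row $i$ changes $|x|^2$ by $2\bar a_i\cdot x+1$. At most $mN$ steps are taken with $k_i<N$, and each raises $|x|^2$ by at most $2h+1$. Every other step has $\bar a_i\cdot x<-1$ and lowers $|x|^2$ by more than $1$. Since $|x|^2\ge0$, there are at most $(2h+1)mN$ of those. This proves (a), and (b) is the stopping condition. ∎

**Lemma 3.5.** *The product $C$ of the matrices in step 5 satisfies $|C^T\bar a_i|\le1$ for all $i$, and $|C^T\bar a_i|\le1/8$ for $i\in S$. For every $y\in\mathbb R^n$,*
$$|C^{-1}y|^2\le|y|^2+64\sum_{i\in S}(\bar a_i\cdot y)^2 .$$

*Proof.* Each $D$ is a symmetric contraction, and it brings its own row to length $1/8$. This gives the first two claims.

Let $C_0$ be the product formed before row $i$ is treated. Put $v=C_0^T\bar a_i$ and $p=C_0^{-1}y$, so that $v\cdot p=\bar a_i\cdot y$. The matrix $D^{-1}$ multiplies the direction $\bar v$ by $8|v|$ and fixes its orthogonal complement. Thus
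$$|D^{-1}p|^2=|p|^2+(64|v|^2-1)(\bar v\cdot p)^2\le|p|^2+64(\bar a_i\cdot y)^2 .$$
Summing over the rows treated proves the last claim. ∎

**Lemma 3.6** (Block–Novikoff [15]). *If $\rho\ge1/(128m)$, step 2 ends with $Ax>0$.*

*Proof.* Each update raises $z\cdot x$ by at least $\rho$ and $|x|^2$ by at most $1$. After $j$ updates we have $j\rho\le\sqrt j$, so at most $1/\rho^2$ updates are possible. ∎

## 4 Limited Precision

Steps 4 and 5 work with coarse thresholds, however small $\rho$ is. In this section we show that a coarse picture of the rows is enough to choose a rescaling, and we use this to save bit operations.

A *view* of $A$ of accuracy $\sigma$ is a list of vectors $\tilde a_i$ with $|\tilde a_i-\bar a_i|\le\sigma$. Matrix norms below are operator norms. Fix an integer $t\ge40$, and put
$$X=50m^2t^3,\qquad N=100m^3t^5,\qquad\Lambda=2500m^4t^6,\qquad\sigma_t=\frac1{12m\Lambda}.$$

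We replace the improvement phase by a linear system that expresses its guarantee. For $\lambda\in\mathbb R^m$, let $\tilde x=\sum_i\lambda_i\tilde a_i$, and require for all $i$ that
$$0<\lambda_i<\Lambda,\qquad\tilde a_i\cdot\tilde x>-2,\qquad\frac{\tilde a_i\cdot\tilde x}t+\frac{\lambda_i}N>2,\qquad\|\tilde x\|_\infty<X.\tag{1}$$
This is a quantitative form of strict complementarity. It is related to the linear program of [8] that identifies the always-active constraints.

**Lemma 4.1.** *Let $\rho=\rho(A)>0$, and take any view of accuracy $\sigma_t$.*

*(a) The solutions of (1) include an open ball of radius $1/(8m)$.*

*(b) For any solution $\lambda$, put $S=\{i:\lambda_i\ge N\}$ and $\tilde Q=I+t^2\sum_{i\in S}\tilde a_i\tilde a_i^T$. Every matrix $C$ with $\|C-\tilde Q^{-1}\|\le1/(8mt^2)$ has condition number at most $8mt^2$, and*
$$\frac1{\rho(AC)}\le\frac{20}{t\rho}+204\,m^3t^2 .$$

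*Proof.* Write $x(\lambda)=\sum_i\lambda_i\bar a_i$. For $\lambda\in[0,\Lambda]^m$ we have $|x(\lambda)|\le m\Lambda$, and so
$$|\tilde x-x(\lambda)|\le\tfrac1{12},\qquad|\tilde a_i\cdot\tilde x-\bar a_i\cdot x(\lambda)|\le\tfrac1{12}|\tilde a_i|+\sigma_tm\Lambda\le\tfrac14 .\tag{2}$$

(a) Apply Lemma 3.4 to the true rows, with margin $3t$ and cap $3N$. The resulting counts $k$ satisfy $\sum_ik_i\le2400m^4t^6$ and $|x(k)|\le46m^2t^3$.

Let $\lambda$ lie in the open cube $k+(0,\frac1{4m})^m$. Then $0<\lambda_i<\Lambda$ and $|x(\lambda)-x(k)|\le1/4$. By (2), $|\tilde x|<X$ and
$$\tilde a_i\cdot\tilde x\ge\bar a_i\cdot x(k)-\tfrac12\ge-\tfrac32 .$$
For each $i$, either $\bar a_i\cdot x(k)\ge3t$ or $k_i\ge3N$. In both cases the left side of the third inequality in (1) is at least $3-\frac3{2t}>2$. So the whole cube solves (1).

(b) Let $x=x(\lambda)$. By (1) and (2),
$$|x|\le51m^3t^3,\qquad\bar a_i\cdot x\ge-3\ \text{ for all }i,\qquad\bar a_i\cdot x\ge t-1\ \text{ for }i\notin S.$$
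Let $Q=I+t^2\sum_{i\in S}\bar a_i\bar a_i^T$. For $y\in K$,
$$|Qy|\le|y|+t^2\sum_{i\in S}\bar a_i\cdot y\le|y|+\frac{t^2\,x\cdot y}N\le2|y| .$$

Both $Q$ and $\tilde Q$ are at least $I$, so $\|\tilde Q^{-1}-Q^{-1}\|\le\|\tilde Q-Q\|\le3mt^2\sigma_t$. It follows that $\|C-Q^{-1}\|\le1/(4mt^2)$. Since $\|Q\|\le2mt^2$, we get $\|QC-I\|\le1/2$. Hence $C$ is invertible, and for every $y$,
$$|C^{-1}y|=|(QC)^{-1}Qy|\le2|Qy| .$$
This gives condition (b) of Lemma 3.1 with $\kappa=4$. Together with $\|C\|\le2$, it also bounds the condition number.

For every $i$ we have $|Q^{-1}\bar a_i|\le1$. For $i\in S$ we have $Q\succeq t^2\bar a_i\bar a_i^T$, and so $|Q^{-1}\bar a_i|^2\le\bar a_i^TQ^{-1}\bar a_i\le1/t^2$. Therefore $|C^T\bar a_i|\le2/t$ on $S$, and $|C^T\bar a_i|\le1+1/t$ elsewhere. In both cases
$$|C^T\bar a_i|\le(5+\bar a_i\cdot x)/t .$$
Apply Lemma 3.1 with $\delta=5/t$ and $w=x/t$. ∎

Now repeat this rescaling $k$ times, each time from a view of the current matrix. If $(20/t)^k\le\rho$, the final roundness $\rho_k$ satisfies
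$$1/\rho_k\le1+408m^3t^2\le409m^3t^2 .$$
We take one more view and solve
$$\tilde a_i\cdot y>1\ \text{ for all }i,\qquad\|y\|_\infty<1300\,m^3t^2 .\tag{3}$$
Within this box, $|\tilde a_i\cdot y-\bar a_i\cdot y|<1/2$. So every solution of (3) solves the current system. Moreover, the unit ball around $3z/\rho_k$, where $z$ is the current center, consists of solutions of (3).

**Theorem 4.2.** *Let $0<\sigma\le(40m)^{-12}$. A system of roundness at least a given $\rho>0$ can be solved from $O(1+\log(1/\rho)/\log(1/\sigma))$ views of accuracy $\sigma$ of its rescaled matrices. Each rescaling depends only on the current view.*

*Proof.* Take $t=\lfloor\sigma^{-1/12}\rfloor\ge40m$. Then $\sigma\le t^{-12}\le\sigma_t$, and $\log(t/20)=\Omega(\log(1/\sigma))$. Use the procedure above. ∎

Updating the whole matrix at full precision after every rescaling would still cost a quadratic number of bit operations. Euclid's algorithm has the same difficulty, since its quotients depend only on leading digits. We use the remedy of Lehmer [14], in the recursive form due to Knuth and Schönhage [18].

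Call a system $Gy>0$ *round* if it has at most $7m$ rows and columns, integer entries of $O(\log m)$ bits, and roundness $m^{-O(1)}$. The implied constants are absolute. A *solver* returns, for each round system, an integer solution with $O(\log m)$-bit entries within $T(m)$ bit operations. The classical perceptron is a solver with $T(m)=m^{O(1)}$.

Let $\omega$ be any constant above the exponent of matrix multiplication. The notation $\tilde O$ hides factors polylogarithmic in the quantity it encloses.

**Theorem 4.3.** *Let $A$ have $\ell$-bit integer entries and roundness $\rho>0$. A solution of $Ax>0$ can be found with $O(\log(2/\rho))$ calls to any solver, each run for at most $T(m)$ steps, and*
$$\tilde O\big(mn\ell+m^\omega\log(2/\rho)\big)$$
*further bit operations. The value of $\rho$ need not be known.*

*Proof.* Take $t=40$, $\beta=8mt^2$ and $\epsilon_k=\sigma_t(4\beta)^{1-k}$. A view of accuracy $\epsilon_k$ is stored in fixed point with $O(k\log m)$ bits per entry.

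For $k$ a power of two, we define a procedure $\mathrm{Reduce}(k)$. Given a view of accuracy $\epsilon_k$, it returns the exact product of $k$ successive rescalings of the kind in Lemma 4.1. Each factor has fixed-point entries of $O(\log m)$ bits. The product thus has entries of $O(k\log m)$ bits and condition number at most $\beta^k$.

*The case $k=1$.* Homogenize (1) and clear denominators. By Lemma 4.1(a) and Lemma 6.1 below, the result is a round system. Call the solver, and form $S$ and $\tilde Q$.

To approximate $\tilde Q^{-1}$, let $q=O(m)$ be a power of two with $q\ge\|\tilde Q\|$, and put $M=I-\tilde Q/q$. Then $\|M\|\le1-1/q$ and
$$\tilde Q^{-1}=\frac1q\prod_{j\ge0}\big(I+M^{2^j}\big).$$
The first $O(\log m)$ factors give the accuracy needed. Each squaring, and each multiplication by a factor, amplifies earlier errors by at most a constant, and the partial products have norm at most $q$. So $O(\log m)$ bits of working precision suffice. Apart from the solver, the cost is $\tilde O(m^\omega)$.

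*The case $k=2j$.* Since $\epsilon_{2j}\le\epsilon_j/2$, we can round the given view to a shorter one of accuracy $\epsilon_j$. Call $\mathrm{Reduce}(j)$ on it, obtaining $C'$.

Next compute the vectors $C'^T\tilde a_i$ exactly from the longer view, and normalize them with error at most $\epsilon_j/2$. Nonzero vectors satisfy $|\bar u-\bar v|\le2|u-v|/|u|$. The result is therefore a view of $AC'$ with error at most
$$2\beta^j\epsilon_{2j}+\frac{\epsilon_j}2=\frac{2\epsilon_j}{4^j}+\frac{\epsilon_j}2\le\epsilon_j .$$
Call $\mathrm{Reduce}(j)$ on this view, obtaining $C''$, and return $C'C''$.

*The cost.* Outside its two recursive calls, the procedure makes two matrix products and $m$ normalizations on numbers of $O(k\log m)$ bits. With fast integer arithmetic this takes $\tilde O(m^\omega k)$ bit operations. The recursion has $1+\log_2k$ levels. So $\mathrm{Reduce}(k)$ makes $k$ solver calls and $\tilde O(m^\omega k)$ other bit operations.

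Finally, try $k=1,2,4,\dots$ in turn. Compute a view of the input of accuracy $\epsilon_k$, and obtain $C$ from $\mathrm{Reduce}(k)$. Compute a view of $AC$ of accuracy $\sigma_t$; as above, the leading $O(k\log m)$ bits of the normalized input rows suffice for this. Run the solver for at most $T(m)$ steps on the homogenization of (3). If it returns a point $y$, test exactly whether $A(Cy)>0$.

The first view and the test cost $\tilde O(mn(\ell+k))$. Once $k\ge\log_2(1/\rho)$, the last system is round by Lemma 6.1, and the test succeeds. Summing over the values of $k$ tried proves the theorem. ∎

For a fast solver we use the bit complexity analysis, by Ghadiri, Peng and Vempala [9], of the interior point approach of [4]. We need only the following special case.

*Consider $\min\{c^Tu:Hu=b,\ u\ge0\}$ with $p$ variables and $O(\log p)$-bit data. Suppose that $H$ has full row rank and condition number $p^{O(1)}$. Suppose also that the feasible region lies in a ball of radius $p^{O(1)}$ about the origin and contains a point with all coordinates at least $1$. Then a nonnegative $u$ with $|Hu-b|\le1/4$, and with $c^Tu$ at most $1/4$ above the optimum, can be found in $\tilde O(p^\omega+p^{2.5-\alpha/2}+p^{13/6})$ bit operations.*

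Here $\alpha>0.31$ is any constant below the dual exponent of matrix multiplication, so the bound can be taken to be $O(p^{2.38})$.

**Corollary 4.4.** *A system $Ax>0$ with $\ell$-bit integer entries and roundness $\rho>0$ can be solved in $\tilde O(mn\ell+m^{2.38}\log(2/\rho))$ bit operations.*

*Proof.* We construct a solver with $T(m)=O(m^{2.38})$. Let $Gy>0$ be round, and let $R=m^{O(1)}$ be an integer at least $1/\rho(G)$. Minimize $\tau$ over nonnegative $u,v,s,\tau,\tau'$ subject to
$$G(u-R\mathbf 1)+\tau\mathbf 1-s=\mathbf 1,\qquad u+v=2R\mathbf 1,\qquad\tau+\tau'=3 .$$
The rows of $G$ have length at least $1$. Taking $u-R\mathbf 1$ to be $R$ times a center shows that the optimum is $0$.

The region is polynomially bounded. It contains the point $u=v=R\mathbf 1$, $s=\mathbf 1$, $\tau=2$, $\tau'=1$. The columns of $s,v,\tau'$ form a signed identity matrix, so the singular values of the constraint matrix lie between $1$ and $m^{O(1)}$.

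The quoted result therefore gives $y=u-R\mathbf 1$ with $Gy\ge\frac12\mathbf 1$. Round $y$ to $O(\log m)$ bits and clear denominators. Now apply Theorem 4.3. ∎

## 5 Lower Bounds

Some restriction on what a rule can see is needed for a lower bound, because one long stretch along the exact center makes the roundness close to $1$. We consider rules that see only views.

First we show that high rank is essential. For rank one, a gain of $1+O(1/n)$ is the most that such a rule can promise, however accurate its view is.

**Theorem 5.1.** *Let $m=n\ge4$ be even, and let $k\ge1$ and $\sigma>0$. Consider any rule, possibly randomized, that maps a view of accuracy $\sigma$ to an invertible $C$ with $\operatorname{rank}(C-I)\le k$. There are feasible systems $A$ of arbitrarily small roundness, and views of them, for which*
$$\mathbb E\left[\frac{\rho(A)}{\rho(AC)}\right]\ge1-\frac{4k}n .$$
*In particular, guaranteed doubling requires $k\ge n/8$.*

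*Proof.* Let $d=n/2$. We may assume $k<d$. Name the standard basis $e_1,\dots,e_d,f_1,\dots,f_d$. For $l\in\{1,\dots,d\}$, put $u_j=f_j$ for $j\ne l$, and $u_l=-\sum_{j\ne l}f_j$. Let $A_l$ have the $2d$ rows
$$\pm e_j+s\,u_j+s^2f_l ,$$
where $s>0$ is small.

Every row has inner product $s^2$ with $f_l$, and the average row is $s^2f_l$. Hence $\rho(A_l)=(1-o(1))s^2$ as $s\to0$. For small $s$, the list $(\pm e_j)$ is a view of every $A_l$. We give the rule this view, so the distribution of $C$ depends on neither $l$ nor $s$.

Fix $C$ and $l$. Let $\rho'=\rho(A_lC)$, let $y$ be a center of $A_lC$, and put $x=Cy$ and $\xi=f_l\cdot x$. Every row $a$ satisfies $a\cdot x\ge\rho'|C^Ta|$. Averaging over the two signs and using the triangle inequality gives
$$s\,u_j\cdot x+s^2\xi\ge\rho'|C^Te_j|>0 .\tag{4}$$
The $u_j$ sum to zero, so averaging over $j$ gives
$$s^2\xi\ge\frac{\rho'}d\sum_j|C^Te_j|>0.\tag{5}$$
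By (4), the numbers $u_j\cdot x$ are at least $-s\xi$. They sum to zero, so each has absolute value at most $ds\xi$. The component of $x$ in the span of the $f_j$ is thus $\xi(f_l+r)$ with $|r|\le d^{3/2}s$.

Let $P$ be the orthogonal projection onto the vectors in the span of the $e_j$ that are fixed by $C$. Let $P'$ be the one onto the vectors in the span of the $f_j$ that are fixed by $C^T$. Both have rank at least $d-k$. Also $PC^T=P$ and $P'C=P'$. Therefore
$$\sum_j|C^Te_j|\ge\sum_j|Pe_j|^2\ge d-k,\qquad1\ge|P'y|=|P'x|\ge\xi\big(|P'f_l|^2-d^{3/2}s\big).$$
With (5), this yields
$$\frac{s^2}{\rho'}\ge\Big(1-\frac kd\Big)\big(|P'f_l|^2-d^{3/2}s\big).$$
The average of the right side over $l$ is at least $(1-k/d)^2-d^{3/2}s$, for every $C$. Since $(1-k/d)^2>1-4k/n$, for each sufficiently small $s$ some $A_l$ has the stated property. ∎

A counting argument shows that Theorem 4.2 is tight, even for algorithms that remember all their views.

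**Theorem 5.2.** *Let $0<\sigma\le1/2$ and $0<\rho\le1/4$. Suppose an algorithm learns about $A$ only from at most $q$ views of accuracy $\sigma$, of matrices $AC$ with invertible $C$ of its choice. Suppose it solves every system of roundness at least $\rho$ with probability at least $1/2$. Then*
$$q\ge\frac{\log(\lfloor1/\rho\rfloor/2)}{2\log(4/\sigma)} .$$

*Proof.* Let $M=\lfloor1/\rho\rfloor$. In a fixed coordinate plane, take $M$ disjoint open wedges of angle $\pi/M$. Each is defined by two rows in that plane, which we repeat to get $m$ rows. These $M$ systems have disjoint solution sets, and each has roundness $\sin(\pi/(2M))\ge1/M\ge\rho$.

For any $C$, the normalized rows of $AC$ lie on a unit circle that depends only on $C$. Answer with the nearest points of a $\sigma$-net of that circle of size at most $4/\sigma$. Each view then has at most $(4/\sigma)^2$ possible values. Once its random choices are fixed, the algorithm has at most $(4/\sigma)^{2q}$ possible outputs, and each solves at most one of the systems. For some fixed choices it solves at least $M/2$ of them. ∎

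## 6 The Standard Form

We end with the passage from inhomogeneous systems to homogeneous ones. The *homogenization* of $Gu>g$ is the system $Gu-gu_0>0$, $u_0>0$. A solution of it gives the solution $u/u_0$ of the original system. The following standard estimate was used in Section 4.

**Lemma 6.1.** *Suppose the solutions of $Gu>g$ include an open ball of radius $r\le1$ around $u^\circ$, and let $R=1+|u^\circ|$. Then the homogenization has roundness at least $r/(2R^2)$.*

*Proof.* The point $(u^\circ,1)$ has length at most $R$. Its slack $s_i=G_i\cdot u^\circ-g_i$ is positive and at least $r|G_i|$. The row $(G_i,-g_i)$ has length at most
$$|G_i|+|g_i|\le R|G_i|+s_i\le2Rs_i/r .$$
The row for $u_0>0$ has length $1$ and slack $1$. ∎

**Corollary 6.2.** *Consider $\max\{c^Tx:Ax\le b,\ x\ge0\}$, where $A$ is any $m\times n$ matrix and all data are integers of absolute value at most $U\ge1$. Suppose we are given $R\ge1$ such that there are optimal primal and dual solutions with entries at most $R$. For $0<\epsilon<1$, a point $x\ge0$ with $Ax\le b+\epsilon\mathbf 1$ and $c^Tx\ge\mathrm{OPT}-\epsilon$ can be found in*
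$$\tilde O\big((m+n)^{2.38}\log(2UR/\epsilon)\big)$$
*bit operations.*

*Proof.* A binary search on the objective would cost a second logarithmic factor, so we solve the primal and the dual together. Let $\eta$ be the largest power of two that is at most $\epsilon/(nR+1)$. Consider
$$x>0,\qquad y>0,\qquad Ax<b+\eta\mathbf 1,\qquad A^Ty>c-\eta\mathbf 1,\qquad c^Tx>b^Ty-\eta .$$
Let $(x^*,y^*)$ be the assumed optimal pair, and put $r=\eta/(4U(m+n))$. The open ball of radius $r$ around $(x^*,y^*)+r\mathbf 1$ consists of solutions. By Lemma 6.1, the homogenization has $\log(1/\rho)=O(\log((m+n)UR/\epsilon))$. After clearing denominators, the bit length of its entries obeys the same bound.

Corollary 4.4 finds a solution $(x,y)$ in the stated time, and
$$c^Tx>b^Ty-\eta\ge y^TAx^*-\eta\ge c^Tx^*-\eta(nR+1)\ge\mathrm{OPT}-\epsilon .\qquad∎$$

Feasibility can be decided exactly in the same way. Let $\Delta\ge1$ be a given integer bound on the absolute values of the subdeterminants of the integer matrix $(A\mid b)$. Relax $Ax\le b$, $x\ge0$ to
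$$Ax<b+\frac{\mathbf 1}{2m\Delta},\qquad x>0 .$$
If the original system is feasible, it has a vertex with entries at most $\Delta$. The homogenized relaxation then has $\log(1/\rho)=O(\log((m+n)\Delta))$. If it is infeasible, Farkas' lemma and Cramer's rule give an integer vector $y$ with $0\le y_i\le\Delta$, $A^Ty\ge0$ and $b^Ty\le-1$. This vector shows that the relaxation is infeasible too. Running Corollary 4.4 up to its time bound therefore decides feasibility in $\tilde O((m+n)^{2.38}\log(2\Delta))$ bit operations.
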